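# THE WIDTH–PRECISION TRADEOFF OF A QUANTIZED HIDDEN LAYER IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantized neurons can cancel one another's errors, so a wider layer might need fewer bits per weight. We determine how far this cancellation goes in one hidden layer. The target is a ReLU neuron whose $d$ weights are regular, meaning bounded and spread over their range. The inputs have iid standardized coordinates with finite third moment. For $m\ge K^4$ and $d\ge C(K\log m)^4$, the best width-$m$ network with $K$-level hidden weights and real output weights has squared loss
$$\Theta\big((K^2\log m)^{-3/2}\big).$$
The upper bound uses ReLU units on one uniform grid. The lower bound allows a separate codebook and an arbitrary activation in every neuron, full-precision linear gates, and unbounded output weights. For Gaussian inputs it holds at every width and dimension. For these inputs we also treat every one-hidden-layer teacher with regular rows: up to explicit remainders, its optimal loss lies between its Hermite tails at two degrees of order $K^2\log m$. Under Gaussian inputs, removing one bit per weight can raise the width needed for constant accuracy from quadratic to exponential in the degree of the target.

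## 1 INTRODUCTION

Rounding a weight vector moves the kink of a ReLU neuron. Averaging many rounded copies removes the variance but leaves a smoothed kink. Signed combinations can undo part of this smoothing. We ask how much of it can be undone by $m$ neurons whose weights take $K$ values.

Anonymous (2027) studies such cancellation for a signed planar teacher in dimension three. Correlated rounding cancels a second moment between two scale groups, which lowers the loss at step $h$ from order $h^4\log(1/h)$ to order $h^4$. No signed combination of the endpoint neurons improves on that order. The proof of this floor uses an arithmetic gap between the grid and one rational plane. General weights and input laws are left open.

We find the limit of cancellation in high dimension, for generic bounded weights and iid input coordinates. It is governed by the single quantity
$$k_*=K^2\log m .$$
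When $m\ge K^4$ and $d\ge C(K\log m)^4$, the optimal loss for one regular ReLU neuron has order $k_*^{-3/2}$. With $b=\log_2K$ bits, this rate depends only on $b+\frac12\log_2\log m$. Thus width is worth a doubly logarithmic number of bits. Under Gaussian inputs, the layer reproduces the Hermite degrees of a regular teacher well below $k_*$ and loses those well above it.

The lower bounds concern representation. They apply to every rounding law, to refitting and to quantization-aware training. Their main difficulty is that output weights are unbounded, so small correlation between the target and each quantized neuron proves nothing. We instead use the ties among the entries of a quantized row. These ties produce test functions that are exactly orthogonal to all $m$ neurons and retain almost all of the target's high-frequency energy.

**Related work.** Widening is an established remedy for low precision (Mishra et al., 2018). Approximation theory for quantized networks uses depth to recover precision (Ding et al., 2019; Güntürk and Li, 2023; Ou et al., 2024; Soltanalian, 2026). Lower bounds obtained by counting networks decay exponentially in the number of stored bits, whereas ours decays as a power of $\log m$. Zhang (2026) gives an inapproximability example when every weight has one bit. Chakrabarti et al. (2026) prove a one-bit separation for one-layer transformers with finite-precision arithmetic. Here arithmetic is exact and only the hidden rows are quantized.

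Yehudai and Shamir (2019) show that one ReLU neuron is hard for random features. Our features are chosen after seeing the target. Depth separations based on Fourier support or Hermite tensor rank (Eldan and Shamir, 2016; Bruna, 2026) need targets that are far from short sums of ridge functions. Our basic target is itself a ridge function.

Several ingredients are borrowed. Testing differences along a matching resembles the hidden-matching measurement of Bar-Yossef et al. (2004). Excluding vectors with certainty from many tensor copies resembles the argument of Pusey et al. (2012). The upper bounds use Maurey sampling (Barron, 1993), deconvolution kernels (Stefanski and Carroll, 1990), and extrapolation in the noise variance (Cook and Stefanski, 1994). Logarithmic rates are familiar in Gaussian deconvolution (Fan, 1991). Our main contribution is to prove that no choice of quantized rows avoids them.

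## 2 Comparison classes and the sharp rate

Fix $B\ge2$. The input $X\in\mathbb R^d$ has iid coordinates with
$$\mathbb EX_1=0,\qquad \mathbb EX_1^2=1,\qquad \mathbb E|X_1|^3\le B. \tag{1}$$
This includes Gaussian inputs and uniform inputs on $\{-1,1\}^d$. We write $\|\cdot\|_2$ for the $L^2$ norm in $X$, $|\cdot|$ for the Euclidean norm, and $\sigma(t)=t_+$. Throughout, $m,K\ge2$ are integers. Positive constants $c,C$ depend only on $B$ unless indicated otherwise.

**Comparison classes.** Fix a partition of the coordinates into *groups*. A row $w\in\mathbb R^d$ is *$K$-level* if it takes at most $K$ values on each group. A single group gives one codebook per neuron, and several groups model blockwise scales. The uniform grid is
$$\Gamma=\Big\{-\frac B{\sqrt d}+jh:\ 0\le j<K\Big\},\qquad h=\frac{2B}{(K-1)\sqrt d}. \tag{2}$$

Table 1: The two classes of width $m$. All coefficients outside the hidden rows are arbitrary real numbers.

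| Class | Networks | Hidden rows | Other freedom |
|---|---|---|---|
| $\mathcal N$ | $c_0+\sum_{j\le m}c_j\sigma(w_j^\top X+b_j)$ | $w_j\in\Gamma^d$ | Outputs and biases |
| $\mathcal G$ | $\ell_0(X)+\sum_{j\le m}\ell_j(X)\psi_j(w_j^\top X)$ | Any $K$-level rows | Affine $\ell_j$ and Borel $\psi_j$, with each term in $L^2$ |

Let $L_{\mathcal N}(f)$ and $L_{\mathcal G}(f)$ be the infima of $\|g-f\|_2^2$ over these classes. Since $\mathcal N\subseteq\mathcal G$, we have $L_{\mathcal G}\le L_{\mathcal N}$. We prove lower bounds for $\mathcal G$ and upper bounds for $\mathcal N$.

**Regular rows.** Some hypothesis on the teacher is necessary, because a $K$-level teacher has zero loss in $\mathcal G$. A *ladder* for $u\in\mathbb R^d$ is a set of $2K$ coordinates in one group. Its *gap* $\gamma$ is the least distance between two of the corresponding entries of $u$. Define
$$\Lambda(u)=\max\ K\sum_l\gamma_l^2, \tag{3}$$
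where the maximum is over families of disjoint ladders. Call $u$ *$B$-regular* if
$$|u|=1,\qquad \max_i|u_i|\le B/\sqrt d,\qquad \Lambda(u)\ge(BK)^{-2}. \tag{4}$$

**Theorem 1 (Sharp width–precision rate).** *Let $X$ satisfy (1), let $u$ be $B$-regular, and let $f=\sigma(u^\top X)$. If $m\ge K^4$ and $d\ge C(K\log m)^4$, then*
$$c\,(K^2\log m)^{-3/2}\le L_{\mathcal G}(f)\le L_{\mathcal N}(f)\le C\,(K^2\log m)^{-3/2}. \tag{5}$$
*For Gaussian $X$, without either condition on $m$ and $d$,*
$$L_{\mathcal G}(f)\ge c\,\big(K^2\min\{\log m,\ d\log K\}\big)^{-3/2}. \tag{6}$$

Section 3 proves (6), and Appendix A3 proves (5). By (6), Gaussian loss $\varepsilon$ requires width at least $\exp(c\varepsilon^{-2/3}/K^2)$. No width gives loss below $c(K^2d\log K)^{-3/2}$.

The next lemma shows that regularity is typical. It also holds for a teacher with just one more bit than the student.

**Lemma 2 (Examples of regular rows).**

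*(i) Suppose there is one group and $2K$ divides $d$. Let $u^\circ$ be a unit vector taking $2K$ equally spaced values, symmetric about zero, equally often. Then $\Lambda(u^\circ)\ge K^{-2}$, and $u^\circ$ is $2$-regular.*

*(ii) Suppose every group has at least $4K$ coordinates. Let $y_1,\dots,y_d$ be iid on $[-1,1]$ with density at most $D$. Then $y/|y|$ is $91D$-regular with probability at least $1-2e^{-d/(64K)}$.*

The proof is in Appendix A1. Part (ii) covers, for example, four-bit rows that receive a new codebook every 64 weights.

## 3 Why cancellation stops at degree $K^2\log m$

In this section $X$ is standard Gaussian. Let $H_k$ be the orthonormal Hermite polynomials, and let $P_k$ project onto Hermite degree $k$. The range of $P_k$ is isometric to the symmetric $k$-tensors, with $H_k(u^\top X)$ corresponding to $u^{\otimes k}$ for unit $u$.

Distance from the grid does not by itself explain (6). Any $k+1$ pairwise nonparallel vectors in a plane containing $u$ have tensor powers that span $u^{\otimes k}$, however far they are from $u$. The proof therefore has to use the finite alphabet.

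Fix $K$-level rows $w_1,\dots,w_m$. We may assume they are nonzero, since a zero row contributes only an affine function. Let $W$ be the closed span of all square-integrable functions $\ell(X)\psi(w_j^\top X)$ with $\ell$ affine. It contains every network in $\mathcal G$ with these rows. Let $\Pi$ be the orthogonal projection onto $W$.

**Lemma 3 (Exclusion by ties).** *The projection $\Pi$ commutes with every $P_k$. For every unit vector $u$ and every $k\ge0$,*
$$\|\Pi H_k(u^\top X)\|_2^2\le2\min\{m,K^d\}\,e^{-k\Lambda(u)/14}. \tag{7}$$

*Proof.* Consider one generator, with its row $w$ normalized to unit length. It can be written as $\psi_1(w^\top X)+(v^\top X)\psi(w^\top X)$ with $v\perp w$. If $v\ne0$, the two terms are its even and odd parts under reflection along $v$, so both lie in $L^2$. Its degree-$k$ part is therefore a combination of $H_k(w^\top X)$ and $(v^\top X)H_{k-1}(w^\top X)$. Both belong to $W$. Hence $P_kW\subseteq W$, and the projections commute.

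These two functions correspond to $w^{\otimes k}$ and a multiple of the symmetrization of $v\otimes w^{\otimes(k-1)}$. Both tensors are orthogonal to $z_1\otimes\cdots\otimes z_k$ whenever at least two factors are orthogonal to $w$.

Next take ladders attaining (3). Order each ladder as $i_1,\dots,i_{2K}$ by increasing entries of $u$, and set
$$z_{ab}=\frac{e_{i_b}-e_{i_a}}{\sqrt7\,(b-a)},\qquad 1\le a<b\le2K. \tag{8}$$
For every $y\in\mathbb R^d$,
$$\sum_{a<b}\langle y,z_{ab}\rangle^2\le\frac27\sum_{a<b}\frac{y_{i_a}^2+y_{i_b}^2}{(b-a)^2}\le\frac{2\pi^2}{21}\sum_ay_{i_a}^2\le\sum_ay_{i_a}^2 .$$
The ladders are disjoint, so the sum $M$ of all matrices $z_{ab}z_{ab}^\top$ satisfies $M\preceq I$. Append the columns of $(I-M)^{1/2}$. This gives a finite family $(z_\alpha)$ with $\sum_\alpha z_\alpha z_\alpha^\top=I$. In particular, $p_\alpha=\langle u,z_\alpha\rangle^2$ is a probability distribution.

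In a ladder of gap $\gamma$ we have $u_{i_b}-u_{i_a}\ge(b-a)\gamma$. Thus *every* pair in that ladder has probability at least $\gamma^2/7$. Let $D_j$ be the set of ladder pairs on which $w_j$ has equal entries. The corresponding vectors (8) are orthogonal to $w_j$. If the values of $w_j$ on one ladder have multiplicities $n_1,n_2,\dots$, the number of tied pairs is
$$\sum_s\binom{n_s}2\ge\sum_s(n_s-1)\ge K .$$
It follows that $p(D_j)\ge\Lambda(u)/7$ for every $j$.

Call a word $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_k)$ *bad* if, for some $j$, at most one of its positions lies in $D_j$. Draw the letters independently from $p$, and let $N_j$ count the positions in $D_j$. Then
$$\Pr(N_j\le1)\le2\,\mathbb E2^{-N_j}=2\big(1-p(D_j)/2\big)^k\le2e^{-k\Lambda(u)/14}.$$
Each $D_j$ is determined by a labeling of the coordinates with $K$ labels. So there are at most $\min\{m,K^d\}$ distinct sets $D_j$, and $\Pr(\text{bad})$ is at most the right side of (7).

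Finally put $z_{\boldsymbol\alpha}=z_{\alpha_1}\otimes\cdots\otimes z_{\alpha_k}$. The rank-one operators of these tensors also sum to the identity. A tensor $Z$ representing an element of $P_kW$ is orthogonal to $z_{\boldsymbol\alpha}$ unless $\boldsymbol\alpha$ is bad. By Cauchy–Schwarz,
$$|\langle u^{\otimes k},Z\rangle|=\Big|\sum_{\boldsymbol\alpha\text{ bad}}\langle u^{\otimes k},z_{\boldsymbol\alpha}\rangle\langle z_{\boldsymbol\alpha},Z\rangle\Big|\le\Pr(\text{bad})^{1/2}\,|Z| .$$
This is (7). □

The inverse distance in (8) is what gives the sharp power of $K$. It assigns the same guaranteed probability to every possible tie while keeping $M$ bounded.

**The Gaussian floor.** For $k\ge2$, the Hermite coefficients of ReLU are $\widehat\sigma_k=H_{k-2}(0)/\sqrt{2\pi k(k-1)}$. Since $H_{2q}(0)^2=4^{-q}\binom{2q}q$,
$$\sum_{q\ge k}\widehat\sigma_q^{\,2}=\Theta(k^{-3/2}),\qquad k\ge2. \tag{9}$$
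Put $m'=\min\{m,K^d\}$. For regular $u$, the right side of (7) is at most $1/2$ once $k\ge14B^2K^2\log(4m')$. Also,
$$\|f-\Pi f\|_2^2=\sum_k\widehat\sigma_k^{\,2}\big(1-\|\Pi H_k(u^\top X)\|_2^2\big).$$
Together with (9), this proves (6).

## 4 General teachers and matching constructions

**The cutoff for an arbitrary teacher.** Consider a Bochner integral of ridge functions with unit rows,
$$f=\int\varphi_t(u_t^\top X)\,\mu(dt),\qquad A=\int\|\varphi_t(u_t^\top X)\|_2\,\mu(dt)<\infty, \tag{10}$$
where $\mu$ is a finite positive measure. This includes every finite one-hidden-layer network with square-integrable neurons. Signs, biases and row norms are absorbed into $\varphi_t$. Write $P_{>k}=\sum_{q>k}P_q$.

**Theorem 4 (Hermite cutoff).** *Let $X$ be Gaussian, and let every $u_t$ in (10) be $B$-regular. With $k_*=K^2\log m$,*
$$L_{\mathcal G}(f)\ge\|P_{>28B^2k_*}f\|_2^2-\frac{2A^2}m, \tag{11}$$
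$$L_{\mathcal N}(f)\le2\|P_{>k_*/(32B^2)}f\|_2^2+CA^2k_*^2\Big(\frac1{\sqrt m}+\frac1d\Big). \tag{12}$$

The teacher's rows need not be independent or separated. The theorem therefore applies to any trained layer whose normalized rows satisfy (4).

**Corollary 5 (One bit, many neurons and several indices).** *Let $X$ be Gaussian.*

*(i) Let $f=H_k(u^{\circ\top}X)$ with $k\ge1$ and $u^\circ$ as in Lemma 2(i). A ReLU network with $2K$-level rows and $O(k^2)$ neurons has loss at most $1/2$. With $K$-level rows, $L_{\mathcal G}(f)\le1/2$ requires $m\ge\frac14e^{k/(14K^2)}$.*

*(ii) Let $f=n^{-1/2}\sum_{i\le n}\varepsilon_i\sigma(u_i^\top X)$, where $\varepsilon_i=\pm1$, the rows are $B$-regular, and $|u_i^\top u_j|\le1/2$ for $i\ne j$. Then $L_{\mathcal G}(f)\ge ck_*^{-3/2}$ for all $m\ge n$. If $m\ge\max\{n^2,K^8\}$ and $d\ge C(K\log m)^4$, the average of $L_{\mathcal N}(f)$ over all sign vectors is at most $Ck_*^{-3/2}$.*

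*(iii) Let $E$ be an $r$-dimensional subspace whose unit vectors are all $B$-regular, and let $f$ be the length of the projection of $X$ onto $E$. If $\min\{m,d\}\ge C_{B,r}k_*^{r+6}$, both optimal losses are $\Theta_{B,r}(k_*^{-1-r/2})$.*

Appendix A2 proves both results. An example for (iii), with $B=2\sqrt r$, is the span of $r$ copies of $u^\circ$ on disjoint equal blocks. For $r=2$ the rate is $K^{-4}(\log m)^{-2}$. Thus this planar teacher has the quartic dependence on the step found by Anonymous (2027), divided by the square of the log-width.

**Signed scale groups attain the rate.** The cancellation in Anonymous (2027) removes one moment using two signed scales. Using a logarithmic number of scales is already optimal for one Gaussian neuron, even without biases or correlated rounding. Below, *stochastic rounding* (SR) sends each hidden weight independently to one of its two adjacent points of $\Gamma$, preserving its mean.

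**Theorem 6 (Optimal cancellation by signed scales).** *Let $X$ be Gaussian, let $u$ be $B$-regular, and suppose $K^4\le m\le d$. There are real outputs $a_j$ and scales $\lambda_j\in(0,1]$, with at most $\lceil(\log m)/50\rceil$ distinct scales, such that*
$$\sum_{j\le m}a_j\sigma(\lambda_ju^\top X)=\sigma(u^\top X).$$
*Applying SR to the hidden rows of this network gives expected loss at most $C(K^2\log m)^{-3/2}$.*

Table 2: How the results fit together.

| Ingredient | Consequence | Proof |
|---|---|---|
| Tied pairs in tensor powers | Gaussian lower bounds (6), (11) | Sec. 3, App. A2 |
| Unbiased rounding of Hermite tensors | Upper bound (12) | App. A2 |
| Commuting coordinate swaps | Lower bound in (5) | App. A3.1 |
| Band-limited deconvolution | Upper bound in (5) | App. A3.2 |
| Extrapolation across scales | Theorem 6 | App. A4 |

## 5 Extensions and scope

**Entropy-coded rows.** The lower bound needs many ties rather than a bounded alphabet. For a teacher with evenly spread entries, it survives variable-length coding.

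**Proposition 7 (Rows of bounded entropy).** *Let $X$ be Gaussian, $d\ge4K$, and $s=\lfloor d/(4K)\rfloor$. Suppose the sorted entries of a unit vector $u$ satisfy $u_{(b)}-u_{(a)}\ge(b-a)/(Bd^{3/2})$ whenever $b-a\ge s$. In the definition of $\mathcal G$, replace $K$-level rows by rows whose empirical distribution of entries has Shannon entropy at most $\log K$. The optimal loss for $\sigma(u^\top X)$ is still at least $c(K^2\log m)^{-3/2}$.*

Appendix A5 gives the proof.

**A second hidden layer removes the obstruction.** Expand a regular row in base $K$ as $u=v_1+\dots+v_r+e$, where each $v_l$ takes $K$ values and $|e|\le BK^{-r}$. Sums of low-precision rows are standard in practice (Lin et al., 2017). The network
$$\sigma\Big(\sum_{l\le r}\big[\sigma(v_l^\top X)-\sigma(-v_l^\top X)\big]\Big)$$
has $2r+1$ neurons, $K$-level rows in both layers, and loss at most $B^2K^{-2r}$. For fixed $K$ and Gaussian inputs, loss $\varepsilon$ thus needs only $O(\log(1/\varepsilon))$ neurons with two hidden layers. With one hidden layer it needs at least $\exp(c_K\varepsilon^{-2/3})$.

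**Scope and conclusions.** In one hidden layer, the reach of nonlinear error cancellation grows quadratically in the number of levels and logarithmically in the width. The lower bounds cover rounding at the original width and endpoints whenever the resulting rows are $K$-level. The upper bounds use additional neurons, keep real outputs, and rely on the peak bound in (4). Constants are not optimized. For teachers with $n$ neurons we obtain matching orders only when $m\ge n^2$, and it remains open whether $\log m$ can be replaced by $\log(2m/n)$ in the lower bound. General vector codebooks and learned input rotations are not treated.

## AI USE STATEMENT

This manuscript, including its proofs, was produced by an AI model. It has not been formally verified or independently reviewed. No claim relies on numerical experiments.

## A1 Regular rows and standard tools

### A1.1 Proof of Lemma 2

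(i) If $\gamma$ is the spacing, normalization gives $d\gamma^2(4K^2-1)/12=1$. The coordinates split into $d/(2K)$ ladders of gap $\gamma$. Hence $\Lambda(u^\circ)\ge d\gamma^2/2=6/(4K^2-1)\ge K^{-2}$. The largest entry is $(K-\frac12)\gamma\le\sqrt{3/d}$.

(ii) Choose at least $d/(8K)$ disjoint blocks of size $4K$, each inside a group. Put $\gamma=1/(16KD)$. Two entries are within $\gamma$ with probability at most $1/(8K)$, so a block has at most $K$ close pairs in expectation. With probability at least $1/2$ it has at most $2K$. Deleting one member of each close pair then leaves a ladder for $y$ of gap at least $\gamma$.

By Hoeffding's inequality, at least $d/(32K)$ blocks succeed, except with probability $e^{-d/(64K)}$. Since $|y|^2\le d$, this gives $\Lambda(y/|y|)\ge\gamma^2/32\ge(91DK)^{-2}$.

Also $\Pr(|y_i|\ge1/(4D))\ge1/2$. Except with probability $e^{-d/8}$, at least $d/4$ entries are this large. Then $|y|\ge\sqrt d/(8D)$, which gives the peak bound. □

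### A1.2 Tools

Below, $G$ is a standard normal variable with density $\rho$.

**Sampling.** Suppose $F=c_0+\int g_\theta\,\nu(d\theta)$, where $\nu$ is a positive measure and each $g_\theta$ is a real multiple of a ReLU unit with row in $\Gamma^d$. Call $V=\int\|g_\theta\|_2\,d\nu$ the *mass* of this representation. Then
$$L_{\mathcal N}(F)\le V^2/m. \tag{13}$$
To see this, draw $m$ independent parameters with density $\|g_\theta\|_2/V$ and average the functions $Vg_\theta/\|g_\theta\|_2$. The average has mean $F-c_0$ and variance at most $V^2/m$. The argument applies equally to any other prescribed set of rows.

**Normal approximation.** Let $\xi_i$ be independent and centered, with total variance $s^2>0$, and put $\beta=\sum_i\mathbb E|\xi_i|^3$. We use the Berry–Esseen bound and its Lipschitz version (Chen et al., 2011). With an absolute constant $C$,
$$\sup_t\Big|\Pr\Big(\sum_i\xi_i\le t\Big)-\Pr(sG\le t)\Big|\le\frac{C\beta}{s^3},\qquad \Big|\mathbb E\psi\Big(\sum_i\xi_i\Big)-\mathbb E\psi(sG)\Big|\le\frac{C\beta}{s^2} \tag{14}$$
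for every $1$-Lipschitz $\psi$.

Let $T=u^\top X$ with $u$ regular. Integration by parts in the first bound shows that, for continuous $\zeta$ of bounded variation,
$$|\mathbb E\zeta(T)-\mathbb E\zeta(G)|\le C\,\mathrm{TV}(\zeta)/\sqrt d. \tag{15}$$
In particular,
$$\mathbb E(1+\Omega^2T^2)^{-1}\le C/\Omega\qquad(0<\Omega\le\sqrt d). \tag{16}$$

**Fourier formula.** For every real $t$,
$$\sigma(t)=\frac t2+\frac1{2\pi}\int_{\mathbb R}\frac{1-\cos\omega t}{\omega^2}\,d\omega. \tag{17}$$

**Rounding errors.** Put $v_0=4B^2/K^2$, so that $dh^2\le4v_0$. If $w=\mathrm{SR}(u)=u+\delta$, the $\delta_i$ are independent and centered. Each lies in an interval of length $h$, and $\mathbb E|\delta|^2\le dh^2/4\le v_0$.

## A2 Gaussian teachers: complete cutoff proofs

### A2.1 The lower bound (11)

Let $k=28B^2k_*$. Distinct Hermite degrees stay orthogonal after applying $\Pi$. Lemma 3 and (4) therefore give
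$$\|\Pi P_{>k}\varphi_t(u_t^\top X)\|_2^2\le2me^{-k/(14B^2K^2)}\|\varphi_t(u_t^\top X)\|_2^2=\frac2m\|\varphi_t(u_t^\top X)\|_2^2 .$$
By the triangle inequality, $\|\Pi P_{>k}f\|_2^2\le2A^2/m$. Since the projections commute,
$$\|f-\Pi f\|_2^2\ge\|(I-\Pi)P_{>k}f\|_2^2\ge\|P_{>k}f\|_2^2-2A^2/m .$$
The rows were arbitrary, so (11) follows. □

### A2.2 The upper bound (12)

**Polynomials as ReLU mixtures.** For a polynomial $p$ of degree at most $k$, Taylor's formula reads
$$p(t)=p(0)+p'(0)[\sigma(t)-\sigma(-t)]+\int_0^\infty[p''(b)\sigma(t-b)+p''(-b)\sigma(-t-b)]\,db. \tag{18}$$
Write $\|p\|$ for the norm in $L^2(\rho)$. The identity $H_q'=\sqrt qH_{q-1}$ gives $\|p'\|\le\sqrt k\|p\|$ and $\|p''\|\le k\|p\|$. Hence
$$|p(0)|+|p'(0)|\le\int_0^1(|p|+2|p'|+|p''|)\le C(k+1)\|p\|.$$
For $b\ge0$,
$$\mathbb E\sigma(G-b)^2=\rho(b)\int_0^\infty s^2e^{-bs-s^2/2}\,ds\le C\rho(b)(1+b)^{-3}.$$
Cauchy–Schwarz now bounds the mass of the integral in (18) by $C\|p''\|$. The whole representation has mass at most $C(k+1)\|p\|$.

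**Rounding the tensors.** Let $k=k_*/(32B^2)$, so that $kdh^2\le\frac12\log m$. If $kh>1$, the zero network has loss at most $A^2\le A^2k^2h^2\le CA^2k_*^2/d$. We may therefore assume $kh\le1$.

Fix one teacher neuron $\varphi(u^\top X)=\sum_q\widehat\varphi_qH_q(u^\top X)$, and let $w=\mathrm{SR}(u)=u+\delta$. Define
$$F_w=\sum_{q\le k}\widehat\varphi_q\,|w|^qH_q(w^\top X/|w|),$$
with $F_0=\widehat\varphi_0$. For $q\le k$, its degree-$q$ tensor is $\widehat\varphi_qw^{\otimes q}$.

We have $|w|^2\le\exp(2u^\top\delta+dh^2)$. Hoeffding's lemma gives
$$\mathbb E|w|^k\le\exp(kdh^2/2+k^2h^2/8)\le2m^{1/4}.$$
Since $\|F_w\|_2\le\|\varphi\|\max\{1,|w|^k\}$, it follows that $\mathbb E\|F_w\|_2\le3m^{1/4}\|\varphi\|$. Both $w$ and $-w$ lie in $\Gamma^d$. By (18) and homogeneity, $\mathbb EF_w$ has a grid ReLU representation of mass at most $Ck_*m^{1/4}\|\varphi\|$.

**The mean error.** If $w'$ is an independent copy of $w$, then
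$$|\mathbb Ew^{\otimes q}-u^{\otimes q}|^2=\mathbb E(w^\top w')^q-2\,\mathbb E(w^\top u)^q+1. \tag{19}$$
Let $Z$ be either $w^\top w'-1$ or $w^\top u-1$. It is a sum of $d$ independent centered terms, each in an interval of length at most $2Bh/\sqrt d$. Thus $\Pr(|Z|>t)\le2e^{-t^2/(2B^2h^2)}$. For $qh\le1$,
$$|\mathbb E(1+Z)^q-1|\le\mathbb E|(1+Z)^q-1-qZ|\le q^2\,\mathbb E[Z^2e^{q|Z|}]\le Cq^2h^2 .$$
So (19) is at most $Ck^2h^2$ for $q\le k$. Consequently $\mathbb EF_w$ is within $Ckh\|\varphi\|$ of $(I-P_{>k})\varphi(u^\top X)$.

Integrate this construction over the teacher and apply (13). The result is
$$L_{\mathcal N}(f)^{1/2}\le\|P_{>k}f\|_2+CAk_*(d^{-1/2}+m^{-1/4}),$$
which implies (12). □

### A2.3 Proof of Corollary 5

(i) Apply (18) to $H_k$ and sample as in (13), using only the rows $\pm u^\circ$. The mass is $O(k)$, so $O(k^2)$ neurons suffice. With $K$-level rows, Lemmas 2 and 3 give $L_{\mathcal G}(f)\ge1-2me^{-k/(14K^2)}$.

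(ii) Put $f_q=n^{-1/2}\sum_i\varepsilon_iH_q(u_i^\top X)$, so that $P_qf=\widehat\sigma_qf_q$. Suppose $m\ge n$ and $q\ge14B^2K^2\log(8m^2)$. Then
$$\|f_q\|_2^2\ge1-n2^{-q}\ge\tfrac12,\qquad \|\Pi f_q\|_2^2\le2nm\,e^{-q/(14B^2K^2)}\le\tfrac14 .$$
Summing over these degrees and using (9) gives the lower bound.

For the upper bound, apply Theorem 1 to each teacher neuron with $\lfloor m/n\rfloor\ge\lfloor\sqrt m\rfloor\ge K^4$ student neurons. Each error has squared norm at most $Ck_*^{-3/2}$. Cross terms vanish on averaging over the signs.

(iii) The function $f$ is a multiple of the average of $\sigma(u^\top X)$ over the unit sphere of $E$. It has the form (10) with $A\le C_r$.

The variable $Y=f^2/2$ has the Gamma distribution of shape $\alpha+1$, where $\alpha=r/2-1$. The Laguerre polynomials $L_q^{(\alpha)}(Y)$ form an orthogonal basis for functions of $Y$, and the $q$th has Hermite degree $2q$. In rising-factorial notation,
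$$\mathbb E L_q^{(\alpha)}(Y)^2=\frac{(\alpha+1)_q}{q!},\qquad \mathbb E[Y^{1/2}L_q^{(\alpha)}(Y)]=\frac{\Gamma(\alpha+3/2)}{\Gamma(\alpha+1)}\frac{(-1/2)_q}{q!},$$
where $\Gamma(\cdot)$ is the gamma function. These have magnitudes $\Theta_r(q^\alpha)$ and $\Theta_r(q^{-3/2})$. Hence $\|P_{2q}f\|_2^2=\Theta_r(q^{-2-r/2})$ and $\|P_{>k}f\|_2^2=\Theta_r((1+k)^{-1-r/2})$. The condition on $\min\{m,d\}$ absorbs the remainders in (11) and (12). □

## A3 Product inputs: complete proof of the sharp rate

Here $X$ is any input satisfying (1), $u$ is regular, $T=u^\top X$ and $f=\sigma(T)$.

### A3.1 Commuting swaps and the lower bound

Define $W$ and $\Pi$ as in Section 3, now in the complex $L^2$ space of $X$.

**Lemma 8 (Exclusion of high frequencies).** *There is $c_0>0$, depending only on $B$, such that*
$$\|\Pi e^{\mathrm i\omega T}\|_2^2\le2m\,e^{-\omega^2\Lambda(u)/64}\qquad\text{whenever }K\omega^2\le c_0d .$$

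*Proof.* First fix a matching of the coordinates. For an edge $e=\{i,i'\}$, let $S_e$ swap $X_i$ and $X_{i'}$, and put $\Delta_e=|u_i-u_{i'}|$. The $S_e$ are commuting unitary involutions. They split $L^2$ into joint eigenspaces, indexed by the set $J$ of edges with eigenvalue $-1$.

Let $D_j$ be the matched edges on which $w_j$ has equal entries. For distinct $e,e'\in D_j$, both swaps fix $\psi(w_j^\top X)$. Also $(I-S_e)(I-S_{e'})$ annihilates every affine function, because the edges are disjoint. It therefore annihilates every generator with row $w_j$.

Consequently $W$ lies in the sum of the eigenspaces with $|J\cap D_j|\le1$ for some $j$. Using $\mathbf 1_{\{n\le1\}}\le2^{1-n}$ on each eigenspace gives the operator inequality
$$\Pi\preceq2\sum_{j\le m}\prod_{e\in D_j}\Big(\frac34I+\frac14S_e\Big). \tag{20}$$

Evaluate this inequality at $e^{\mathrm i\omega T}$. Independence factors each quadratic form over the edges. By (1),
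$$|\mathbb Ee^{\mathrm itX_1}|^2=\mathbb E\cos\big(t(X_1-X_2)\big)\le1-t^2+C|t|^3\le1-t^2/2$$
for $|t|\le c$. Since $\Delta_e\le2B/\sqrt d$, this applies at $t=\omega\Delta_e$ if $c_0$ is small. Thus
$$\|\Pi e^{\mathrm i\omega T}\|_2^2\le2\sum_j\prod_{e\in D_j}\Big(\frac34+\frac14|\mathbb Ee^{\mathrm i\omega\Delta_eX_1}|^2\Big)\le2\sum_j\exp\Big(-\frac{\omega^2}8\sum_{e\in D_j}\Delta_e^2\Big). \tag{21}$$

Now choose the matching at random, independently in each ladder of a family attaining (3). Number a sorted ladder $0,\dots,2K-1$. Choose a shift $s\in\{1,\dots,2K-1\}$ with probability $1/(2s^2)$, and leave the ladder unmatched with the remaining probability. Choose a uniform parity. Match $a$ with $a+s\le2K-1$ whenever $\lfloor a/s\rfloor$ has that parity. This is a matching, and each pair at distance $s$ occurs with probability $1/(4s^2)$.

Fix $j$, and let $Y_l$ be the sum of $\Delta_e^2$ over the edges of $D_j$ in ladder $l$. That ladder has at least $K$ tied pairs, and a pair at distance $s$ has $\Delta_e\ge s\gamma_l$. Therefore
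$$\mathbb EY_l\ge K\gamma_l^2/4,\qquad 0\le Y_l\le4KB^2/d .$$
For small $c_0$ we have $\omega^2Y_l/8\le1$. The inequality $e^{-y}\le1-y/2$ on $[0,1]$ gives $\mathbb Ee^{-\omega^2Y_l/8}\le e^{-\omega^2K\gamma_l^2/64}$. Multiply over the ladders and average (21), whose left side does not depend on the matching. □

**Completion of the lower bound.** Fix a real even Schwartz function $\xi$ with $\xi(0)=1$ and Fourier transform supported in $\{1\le|\omega|\le2\}$. Then $\int\xi''\sigma=1$. Put
$$\Omega^2=C_1K^2\log m,\qquad\Psi=\xi''(\Omega T).$$
We choose $C_1$ large first, and then the constant in $d\ge C(K\log m)^4$.

Homogeneity and (15) give
$$\langle f,\Psi\rangle=\Omega^{-1}\mathbb E(\sigma\xi'')(\Omega T)=\Omega^{-2}\big[\rho(0)+O(\Omega^{-2})+O(\Omega/\sqrt d)\big]\ge\frac1{3\Omega^2}.$$
By (16), $\|\Psi\|_2^2\le C/\Omega$.

The function $\Psi$ is a superposition of the functions $e^{\mathrm i\omega T}$ with $\Omega\le|\omega|\le2\Omega$, and its total coefficient mass is an absolute constant. Lemma 8 applies to these frequencies. Since $m\ge K^4$ implies $\Omega^2\le C_1m$,
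$$\Omega^2\|\Pi\Psi\|_2\le CC_1\,m^{3/2-C_1/(128B^2)}\le\frac16$$
for large $C_1$. Using $\|f\|_2\le1$, every $g\in W$ satisfies
$$\|f-g\|_2\,\|\Psi\|_2\ge|\langle f-g,(I-\Pi)\Psi\rangle|=|\langle f,\Psi\rangle-\langle f,\Pi\Psi\rangle|\ge\frac1{6\Omega^2}.$$
Hence $\|f-g\|_2^2\ge c\Omega^{-3}$, which is the lower bound in (5). □

### A3.2 Deconvolution and the upper bound

Let $w=\mathrm{SR}(u)=u+\delta$. Put $\tau_i=\mathbb E\delta_i^2$ and $v=\sum_i\tau_i\le v_0$. In this subsection set
$$\Omega^2=\frac{K^2\log m}{200B^2},\qquad a=v\Omega^2\le\frac{\log m}{50}.$$
Note that $c\le\Omega\le\sqrt d$. Fix a smooth even $\chi$ supported in $[-2,2]$ and equal to one on $[-1,1]$. Define a real even Schwartz function $\eta$ and a mixture $F$ by
$$\int\eta(b)e^{-\mathrm i\omega b}\,db=\chi(\omega/\Omega)e^{v\omega^2/2},\qquad F=\mathbb E_w\int\sigma(w^\top X-b)\,\eta(b)\,db .$$

**Mass.** Write $\eta(b)=\Omega\eta_0(\Omega b)$. The Fourier transform of $\eta_0$ is $\chi(\omega)e^{a\omega^2/2}$. It and its first three derivatives are bounded by $C(1+a)^3e^{2a}\le Ce^{3a}$. Hence $|\eta_0(t)|\le Ce^{3a}(1+|t|)^{-3}$.

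Since $\|\sigma(w^\top X-b)\|_2\le B+|b|$, the mass of $F$ is at most $Ce^{3a}$. By (13) and $K^3\le m^{3/4}$,
$$L_{\mathcal N}(F)\le Cm^{-0.88}\le C(K^2\log m)^{-3/2}. \tag{22}$$

**Mean error.** Put $R(\omega)=1-e^{v\omega^2/2}\,\mathbb E_we^{\mathrm i\omega\delta^\top X}$, which is a function of $X$. Formula (17) and Fubini's theorem give
$$F-f=\frac1{2\pi}\int\frac{1-\chi(\omega/\Omega)}{\omega^2}\cos(\omega T)\,d\omega+\frac1{2\pi}\operatorname{Re}\int\chi(\omega/\Omega)\,e^{\mathrm i\omega T}\,\frac{R(\omega)}{\omega^2}\,d\omega. \tag{23}$$
The function $(1-\chi(\omega))/\omega^2$ and its second derivative are integrable. The first term of (23) is therefore at most $C\Omega^{-1}(1+\Omega^2T^2)^{-1}$ in absolute value. By (16), its squared norm is at most $C\Omega^{-3}$.

For the second term, let $\delta'$ be an independent copy of $\delta$. Independence of the coordinates gives
$$\|R(\omega)\|_2^2=1-2\operatorname{Re}\prod_i\Big(e^{\tau_i\omega^2/2}\,\mathbb Ee^{\mathrm i\omega\delta_iX_i}\Big)+\prod_i\Big(e^{\tau_i\omega^2}\,\mathbb Ee^{\mathrm i\omega(\delta_i-\delta_i')X_i}\Big).$$
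The variables $\delta_iX_i$ and $(\delta_i-\delta_i')X_i$ are centered, have variances $\tau_i$ and $2\tau_i$, and have third absolute moments at most $Bh^3$. Each factor is thus $1+O(|\omega h|^3)$ for $|\omega h|\le1$.

The dimension condition ensures $d(2\Omega h)^3\le1$. Hence $\|R(\omega)\|_2^2\le Cd|\omega h|^3$ for $|\omega|\le2\Omega$. By Minkowski's inequality, the second term of (23) has squared norm at most
$$Cdh^3\Big(\int_0^{2\Omega}\omega^{-1/2}d\omega\Big)^2\le Cdh^3\Omega\le C\Omega^{-3}\,\frac{K(\log m)^2}{\sqrt d}\le C\Omega^{-3}.$$
Together with (22), this proves the upper bound in (5). □

## A4 Signed scale groups: complete cancellation proof

**Choosing the scales.** For $0<\lambda\le1$, write $\lambda^{-1}\mathrm{SR}(\lambda u)=u+\delta^\lambda$ and $v(\lambda)=\mathbb E|\delta^\lambda|^2$. The function $v$ is continuous, and $v(1)\le v_0$. Every nonzero point of $\Gamma$ has modulus at least $h/2$, and (4) gives $\sum_i|u_i|\ge\sqrt d/B$. Hence
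$$1+v(\lambda)=\lambda^{-2}\,\mathbb E|\mathrm{SR}(\lambda u)|^2\ge\frac h{2\lambda}\sum_i|u_i|\ge\frac{h\sqrt d}{2B\lambda}. \tag{24}$$

Let $N=\lceil(\log m)/50\rceil$ and $v_l=v_0(1+l/N)$ for $1\le l\le N$. By continuity and (24), there are scales $\lambda_l$ with $v(\lambda_l)=v_l$. Their effective steps satisfy $h_l:=h/\lambda_l\le C/\sqrt d$.

Define the extrapolation weights $c_l=\prod_{q\ne l}v_q/(v_q-v_l)$. They sum to one by Lagrange interpolation, and
$$\sum_l|c_l|\le\sum_l\frac{(2N)^{N-1}}{(l-1)!\,(N-l)!}=\frac{(4N)^{N-1}}{(N-1)!}\le e^{3N}.$$
Use $n=\lfloor m/N\rfloor$ neurons at scale $\lambda_l$, each with output $c_l/(n\lambda_l)$. Give any remaining neurons scale $\lambda_1$ and output zero. Before rounding, this network equals $\sigma(u^\top X)$. After SR, its variance is at most
$$\sum_l\frac{c_l^2(1+v_l)}n\le\frac{CNe^{6N}}m. \tag{25}$$

**Each scale gives a smoothed ReLU.** Put $T=u^\top X$ and $\sigma_v(t)=\mathbb E\sigma(t+\sqrt v\,G)$. Fix $l$, and write $\delta=\delta^{\lambda_l}$ and $\tau_i=\mathbb E\delta_i^2\le h_l^2$.

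Given $X$, the sum $\delta^\top X$ has variance $s^2=\sum_i\tau_iX_i^2$, and its terms are bounded by $h_l\max_i|X_i|$. The Lipschitz bound in (14) yields
$$|\mathbb E_\delta\sigma(T+\delta^\top X)-\sigma_{v_l}(T)|\le Ch_l\max_i|X_i|+\frac{|s^2-v_l|}{\sqrt{v_l}} .$$
For Gaussian inputs, $\mathbb E\max_iX_i^2\le C\log d$ and $\mathbb E(s^2-v_l)^2=2\sum_i\tau_i^2\le2h_l^2v_l$. The mean rounded network is therefore within $Ce^{3N}\sqrt{(\log d)/d}$ of $\sum_lc_l\sigma_{v_l}(T)$ in $L^2$.

**The signed sum sharpens the kink.** By (17),
$$\sum_lc_l\sigma_{v_l}(t)-\sigma(t)=\frac1{2\pi}\int\frac{Q(\omega)}{\omega^2}\cos(\omega t)\,d\omega,\qquad Q(\omega)=1-\sum_lc_le^{-v_l\omega^2/2}.$$
The partial fraction identity
$$\prod_l\frac{v_l}{v_l+z}=\sum_l\frac{c_lv_l}{v_l+z}$$
shows that $Q(\omega)$ is the probability that a sum of independent exponential variables with rates $v_l$ is at most $\omega^2/2$. Their joint density is at most $(2v_0)^N$. Integrating over the simplex gives $Q(\omega)\le(v_0\omega^2)^N/N!$.

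With $\Omega^2=N/(ev_0)\ge cK^2\log m$, we obtain $0\le Q(\omega)\le\min\{1,\omega^2/\Omega^2\}$. Plancherel's theorem and the bounded density of $T$ now give
$$\Big\|\sum_lc_l\sigma_{v_l}(T)-\sigma(T)\Big\|_2^2\le C\int\frac{Q(\omega)^2}{\omega^4}\,d\omega\le C\Omega^{-3}.$$

Adding the normal approximation error and (25), the expected loss is at most
$$C\Omega^{-3}+Ce^{6N}\Big(\frac{\log d}d+\frac Nm\Big)\le C\Omega^{-3}+Cm^{-0.88}\log m\le C(K^2\log m)^{-3/2}.$$
The two inequalities use $d\ge m\ge K^4$. This proves Theorem 6. □

## A5 Entropy-coded rows: proof of Proposition 7

Sort the coordinates by $u$, and note that $s\ge d/(8K)$. In the proof of Lemma 3, replace (8) by
$$z_{ab}=\sqrt{\frac s8}\;\frac{e_b-e_a}{b-a},\qquad b-a\ge s .$$
Since $\sum_{t\ge s}t^{-2}\le2/s$, these vectors again satisfy $\sum z_{ab}z_{ab}^\top\preceq I$. Each pair has probability $\langle u,z_{ab}\rangle^2\ge s/(8B^2d^3)$.

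If a row has value frequencies $\pi_c$ and entropy at most $\log K$, Jensen's inequality gives $\sum_c\pi_c^2\ge1/K$. The row therefore has at least $d^2/K$ ordered pairs of equal entries, counting the diagonal. At most $2sd\le d^2/(2K)$ ordered pairs have index distance below $s$. So at least $d^2/(4K)$ of the vectors $z_{ab}$ are orthogonal to the row, and
$$p(D_j)\ge\frac{d^2}{4K}\cdot\frac s{8B^2d^3}\ge\frac1{256B^2K^2}.$$
The remainder of the proof of Lemma 3, with a union bound over the $m$ rows, gives
$$\|\Pi H_k(u^\top X)\|_2^2\le2m\,e^{-k/(512B^2K^2)}.$$
Summing the degrees $k\ge512B^2K^2\log(4m)$ with (9) completes the proof. □
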